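\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\qedp}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dper}{d_{\rm per}}
\newcommand{\st}{{\rm st}}

\title{Classification for Nonlinear Dynamical Systems:\\ Entropy and Kernel Degree under Generic Continuous Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which polynomial kernel is needed to classify the trajectories of two nonlinear systems without error, when the observation window may be as long as desired. The dynamics are continuous and injective on compact subsets of a Euclidean space. For an open and dense set of pairs of continuous sensors, in the uniform norm, degree three suffices if both systems have zero topological entropy and degree four suffices if one of them does, unless the periodic orbits alone require more. Neither bound can be lowered. If both systems contain a horseshoe, every fixed degree fails on a nonempty open set of sensor pairs. We also show that, for a zero-entropy system without periodic points, the moments up to order three of a generic continuous sensor determine the invariant measure.
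\end{abstract}

\section{Introduction}

Suppose that a record of measurements comes from one of two dynamical systems, and that we wish to tell which one by means of a Support Vector Machine (SVM). This is the situation in fault detection, or in the monitoring of a plant with several operating modes, when examples are available and models are not. The kernel has to be chosen before training. If its feature space contains no correct classifier, no amount of data will produce one.

For linear systems, Battistelli and Tesi \cite{BT18} (see also \cite{BT21}) showed that the choice is simple: whenever classification is feasible, the \emph{quadratic} kernel works, whatever the orders of the systems. They left open which kernels suit a given class of nonlinear dynamics. Polynomial approximation does not answer this question, because the degree it provides depends on the very models that are missing.

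In systems theory, the closest results concern feasibility. By the theorem of Takens and its extensions \cite{Takens,SYC}, finitely many samples of a generic sensor determine the state. Gutman \cite{Gutman} proved this in the setting adopted here, namely injective dynamics and continuous sensors. The full distribution of a delay vector can also be used to identify a system \cite{BMY}. These results bound the number of samples, and leave the function applied to them unrestricted.

In machine learning, kernels for trajectories have been built from models \cite{VSV}. Martinez \cite{Martinez} has recently proposed a kernel classifier for nonlinear systems based on the Koopman operator, where the kernel is selected by the user or derived for a specific map. For the related task of prediction, De Persis and Tesi \cite{DPT} cover nonlinear systems that can be immersed in linear ones. In harmonic analysis, third-order correlations are known to determine a signal on a finite abelian group up to translation, and also a point process with pure point spectrum, under nonvanishing conditions on the spectrum; see \cite{KK,LM}. These arguments rest on a basis of eigenfunctions, which a general system does not have. We are not aware of a bound on the kernel degree that uses only a qualitative property of the nonlinear dynamics.

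In this paper, we show that \emph{topological entropy} gives such a bound. We consider continuous injective maps on compact subsets of $\R^n$, each observed through its own continuous scalar sensor. Let $d_*$ be the least degree of a polynomial classifier that is correct for all initial states, the window length being free. Let $\dper$ be the degree required by the periodic orbits alone; it is zero if one of the systems has none. The main results are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Dynamics & On an open and dense set of sensor pairs & Sharpness\\
\midrule
both have zero entropy & $d_*\le\max\{3,\dper\}$ & $3$ cannot be replaced by $2$\\
one has zero entropy & $d_*\le\max\{4,\dper\}$ & $4$ cannot be replaced by $3$\\
both have a horseshoe & no finite bound holds & even when $\dper=0$\\
\bottomrule
\end{tabular}
\end{center}
The numbers $3$ and $4$ do not depend on the state dimension, and the systems may have a continuum of steady-state regimes with arbitrary spectrum. The same construction gives a Takens-type theorem for third-order statistics: for a zero-entropy system without periodic points, a generic continuous sensor distinguishes all the invariant measures through its moments up to order three.

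Two restrictions should be kept in mind. Genericity refers to the uniform norm, and we show that no universal degree exists in the $C^\infty$ topology. Also, the window is finite but we give no bound on its length.

Section II sets up the problem and Section III collects the tools. Sections IV and V contain the upper and lower bounds. Section VI turns to SVM training, Section VII discusses noise and smooth sensors, and Section VIII concludes.

\section{Framework}

We deal with two systems
\begin{equation}\label{eq:sys}
\Sigma_i:\quad x_i(t+1)=F_i(x_i(t)),\qquad y_i(t)=h_i(x_i(t)),\qquad i=1,2,
\end{equation}
with labels $\ell_1=1$ and $\ell_2=-1$. The next assumption is in force throughout.
\medskip

\emph{Assumption 1.} The state space $X_i\subset\R^n$ is nonempty and compact, the map $F_i:X_i\to X_i$ is continuous and injective, and the \emph{sensor} $h_i:X_i\to\R$ is continuous. \qedp

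Injectivity holds for sampled differential equations with unique solutions. Unknown constant parameters can be included in the state. The pair $h=(h_1,h_2)$ ranges over $\mathcal H:=C(X_1)\times C(X_2)$, with the uniform norm. For a window length $N$, put
\[
\mathcal O_i(x):=\mathrm{col}\big(h_i(x),h_i(F_ix),\ldots,h_i(F_i^{N-1}x)\big),\qquad \mathcal L_i:=\mathcal O_i(X_i).
\]
For a function $p$ on $\R^N$ we write $p[h_i]:=p\circ\mathcal O_i$.
\medskip

\begin{definition}[Correctness and degree]\label{def:degree}
A classifier $f:\R^N\to\R$ is \emph{correct} if $\ell_if>0$ on $\mathcal L_i$ for $i=1,2$. The \emph{classification degree} $d_*(h)$ is the least $d$ such that, for some $N$, a polynomial of degree at most $d$ is correct. The \emph{periodic degree} $\dper(h)$ is the least $d\ge0$ such that, for every $Q\ge1$, some polynomial $q$ of degree at most $d$ in $Q$ samples satisfies $\ell_i\,q[h_i](x)>0$ whenever $F_i^Qx=x$, $i=1,2$. Either degree is $\infty$ if no such $d$ exists. \qedp
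\end{definition}

The notion of correctness is that of \cite{BT18}. The inequality $d_*\le d$ says that, for all long enough windows, the feature space of the kernel $(1+Y^\top Z)^d$ contains a correct classifier. By the Weierstrass theorem, $d_*<\infty$ if and only if $\mathcal L_1\cap\mathcal L_2=\emptyset$ for some $N$. By compactness, each set $\{h:d_*(h)\le d\}$ is open.

A trajectory of period $Q$ is a linear function of its first $Q$ samples, so $\dper\le d_*$. This obstruction cannot be ignored: $k$ equilibria whose outputs alternate between the two classes along the real line force a degree of at least $k-1$. If one system has no periodic points, a constant $q$ shows that $\dper=0$.

\subsection{Limitations of a polynomial kernel}

The map $F_i$ is a homeomorphism of the compact set $\Omega_i:=\bigcap_{t\ge0}F_i^t(X_i)$, which carries every invariant probability measure. Under such a measure the output is a stationary process. We say that invariant probability measures $\mu_1$ of $F_1$ and $\mu_2$ of $F_2$ are \emph{matched to order $d$} if
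\begin{equation}\label{eq:match}
\int p[h_1]\,d\mu_1=\int p[h_2]\,d\mu_2
\end{equation}
for every polynomial $p$ of degree at most $d$ in any number of samples. The following criterion is a standard use of convex duality.
\medskip

\begin{theorem}[Limitations of a polynomial kernel]\label{thm:dual}
Under Assumption 1, $d_*(h)\le d$ if and only if no pair of invariant measures is matched to order $d$.
\end{theorem}
\medskip

\emph{Proof of Theorem \ref{thm:dual}.}
A correct classifier violates (\ref{eq:match}) for every pair. Conversely, let $d_*>d$. Take the window length $2N$ and map each trajectory to the vector of its monomials of degree at most $d$. The images of $\mathcal L_1$ and $\mathcal L_2$ have compact convex hulls. These hulls meet, since a strictly separating hyperplane would be a correct classifier. Hence some probability measures $\nu_1,\nu_2$ satisfy (\ref{eq:match}) for polynomials in $2N$ samples. The averages $N^{-1}\sum_{t<N}(F_i^t)_*\nu_i$ satisfy (\ref{eq:match}) for polynomials in $N$ samples. Along a subsequence $N\to\infty$ they converge weakly to invariant measures, which are matched to order $d$. \qedp

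\section{Entropy, Codes and Markers}

A map has \emph{zero (topological) entropy} if, at each fixed precision, all its orbit segments of length $M$ can be uniformly approximated by $e^{o(M)}$ of them \cite{Walters}. This holds, for instance, when the Lipschitz constants of its iterates grow subexponentially.

In this section $F$ and $\Omega$ refer to either system, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(\mu)$ for an arbitrary invariant probability measure $\mu$. Let $Uu:=u\circ F$ for functions $u$ on $\Omega$. A \emph{filter} is an operator $B=\sum_{k\in\mathbb Z}b_kU^k$ with real coefficients and $|B|_1:=\sum|b_k|<\infty$. Its \emph{response} is $\sum b_ke^{\mathrm ik\omega}$. Its gain is at most $|B|_1$ in the uniform norm, and at most the maximum modulus of the response in $L^2(\mu)$. Filters commute, and every smooth, real, even, $2\pi$-periodic function is the response of one. By truncation and stationarity, (\ref{eq:match}) extends to polynomials of degree at most $d$ in filtered versions of the output.

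\subsection{Codes}

We need sequences that are spectrally flat and nearly orthogonal to every output of a zero-entropy system. That randomness is uncorrelated with zero entropy is a classical principle \cite{Furstenberg}. The way flatness is obtained below is borrowed from discrepancy theory \cite{Spencer,Gluskin}.
\medskip

\begin{lemma}[Codes]\label{lem:codes}
Let $|h_i|\le1$ and $J\ge1$. Let $\delta>0$ be small enough in terms of $J$, and put $K:=13\sqrt{\log(1/\delta)}$. For all large $M$ there are real sequences $w^1,\ldots,w^J$, supported in $\{0,\ldots,M-1\}$, such that:
\begin{enumerate}
\item[(a)] $\sum_s(w^j_s)^2=M$, $\ |w^j_s|\le K$, and $|\sum_sw^j_se^{\mathrm is\omega}|\le K\sqrt M$ for all $\omega$;
\item[(b)] $|\sum_sw^j_sw^l_{s+k}|\le\delta M$, unless $j=l$ and $k=0$;
\item[(c)] $|\sum_sw^j_s\,h_i(F_i^sx)|\le\delta M$ for all $x\in X_i$, for each $i$ such that $F_i$ has zero entropy.
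\end{enumerate}
\end{lemma}
\medskip

\emph{Proof of Lemma \ref{lem:codes}.}
By zero entropy and uniform continuity, there is a set $\mathcal N\subset[-1,1]^M$ of $e^{o(M)}$ vectors that approximates every output segment in (c) to within $\delta/4$ in each coordinate. Let $v^1,\ldots,v^J$ be independent standard Gaussian vectors in $\R^M$, and let $\lambda:=\sqrt{6\log(1/\delta)}$. Consider the event $\mathcal G$ that
\[
|v^j_s|\le\lambda,\qquad \Big|\sum_sv^j_s\cos s\omega\Big|\le\lambda\sqrt M,\qquad \Big|\sum_sv^j_s\sin s\omega\Big|\le\lambda\sqrt M
\]
for all indices and for $8M$ equally spaced frequencies $\omega$. This is an intersection of $17JM$ symmetric slabs, each of probability at least $1-2\delta^3$. By \v Sid\'ak's inequality \cite{Sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\Pr(\mathcal G)\ge e^{-68J\delta^3M}$.

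Consider next the events
\[
\sum_s(v^j_s)^2<\frac M4,\qquad \Big|\sum_sv^j_sv^l_{s+k}\Big|>\frac{\delta M}4,\qquad |Y^\top v^j|>\frac{\delta M}4,
\]
where $(j,l,k)$ is as in (b), $|k|<M$ and $Y\in\mathcal N$. There are $e^{o(M)}$ of them, and each has probability at most $2e^{-c\delta^2M}$ with an absolute $c>0$. For the third type this is the Gaussian tail bound. For the first two it is the Hanson--Wright inequality \cite{RV}, applied to quadratic forms of operator norm at most $1$ and Frobenius norm at most $\sqrt M$.

If $68J\delta<c$ and $M$ is large, some point of $\mathcal G$ avoids all these events. Rescale each $v^j$ to Euclidean length $\sqrt M$ to obtain $w^j$. The scaling factor is at most $2$, which gives (b) and $|w^j_s|\le2\lambda$. Since $\sum_s|w^j_s|\le M$, the sum in (c) is at most $\delta M/2+\delta M/4$. Finally, the trigonometric polynomial in (a) is bounded by $2\sqrt2\lambda\sqrt M$ on the grid. By Bernstein's inequality its maximum is at most $(1-\pi/8)^{-1}$ times this bound, hence at most $5\lambda\sqrt M\le K\sqrt M$. \qedp

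To each code we attach an encoder and a matched filter,
\[
W_j:=\sum_sw^j_sU^{-s},\qquad R_j:=\frac1M\sum_sw^j_sU^s=\frac1MW_j^* .
\]
By (a) and (c),
\begin{equation}\label{eq:R}
|R_j|_1\le1,\qquad M\|R_ju\|^2\le K^2\|u\|^2,\qquad |R_jh_i|\le\delta\ \text{ if $F_i$ has zero entropy}.
\end{equation}
By (b), $R_lW_j=\mathbf 1_{l=j}I+T_{lj}$, where the coefficients of $T_{lj}$ are bounded by $\delta$ and vanish for $|k|\ge M$.

Call $a\in C(\Omega)$ \emph{sparse} if $|a|\le1$ and $a\cdot U^ka=0$ for $0<k<M$. Along an orbit, such a function is nonzero at most once in any $M$ consecutive steps. Therefore
\begin{equation}\label{eq:W}
M\|a\|^2\le1,\qquad |W_ja|\le K,\qquad \|W_ja\|^2=M\|a\|^2,\qquad |T_{lj}a|\le2\delta .
\end{equation}
If $a,b$ are sparse and $\mathcal I$ is a set of at most $M$ consecutive integers, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sum_{k\in\mathcal I}|\langle U^ka,b\rangle|\le
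\Big(\sum_{k\in\mathcal I}\int_{\{b\neq0\}}(U^ka)^2d\mu\Big)^{1/2}
\Big(\sum_{k\in\mathcal I}\int_{\{U^ka\ne0\}}b^2d\mu\Big)^{1/2}\le\|a\|\,\|b\| .
\end{equation}

The next lemma says that an encoded signal keeps a fixed share of its energy in any given band, even after differencing.
\medskip

\begin{lemma}[Energy in a band]\label{lem:band}
Let $P\ne0$ be a filter with smooth, real, even response. There is $\kappa>0$, depending only on $P$, with the following property when $\delta$ is small and $M$ is large in terms of $P$ and $J$. Let $Q\ge1$ and $\Delta:=I-U^Q$. If $a_1,\ldots,a_J$ are sparse and $a_j\cdot U^Qa_j=0$ for all $j$, then
\[
\Big\|P\Delta\sum_jW_ja_j\Big\|^2\ge\kappa M\sum_j\|a_j\|^2 .
\]
\end{lemma}

\emph{Proof of Lemma \ref{lem:band}.}
Write $P^2=\sum c_kU^k$. The response of $P^2$ is continuous, nonnegative and not identically zero. Hence $|c_k|<c_0$ for $k\ne0$, and $c_k\to0$. So $\kappa:=c_0-\sup_{k\ne0}|c_k|$ is positive. The left side of the claim, divided by $M$, equals
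\begin{equation}\label{eq:split}
\sum_j\langle P^2\Delta^*\Delta a_j,a_j\rangle+\sum_{j,l}\langle P^2\Delta^*\Delta T_{lj}a_j,a_l\rangle .
\end{equation}
By (\ref{eq:CS}), $|\langle U^kT_{lj}a_j,a_l\rangle|\le2\delta\|a_j\|\|a_l\|$ for every $k$. The second sum is thus at most $8\delta J|P^2|_1\sum_j\|a_j\|^2$ in modulus. For $a=a_j$ we have
\[
\langle P^2\Delta^*\Delta a,a\rangle=2\sum_kc_k\langle U^ka,a\rangle-2\sum_kc_k\langle U^{k+Q}a,a\rangle .
\]
Restrict these two sums to $|k|<M/2$. The first becomes $c_0\|a\|^2$. In the second the term $k=0$ vanishes, so by (\ref{eq:CS}) it is at most $(c_0-\kappa)\|a\|^2$. Consequently (\ref{eq:split}) is at least
\[
\Big(2\kappa-4\sum_{|k|\ge M/2}|c_k|-8\delta J|P^2|_1\Big)\sum_j\|a_j\|^2,
\]
which proves the claim. \qedp

\subsection{Markers}

A sensor has no access to a clock, so the times at which a code is emitted must be read from the state. This is the role of the next lemma, a variant of Krieger's marker lemma \cite{Krieger} and of the tower constructions used for Rokhlin dimension \cite{Szabo}.

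We use two facts about separable metric spaces \cite[Section 1.5]{Engelking}. A countable union of closed sets of dimension at most $m$ has dimension at most $m$. If a subset has dimension at most $m$, with $m\ge0$, then every point of the space has arbitrarily small open neighborhoods whose boundaries meet that subset in dimension at most $m-1$. Only the empty set has dimension $-1$.
\medskip

\begin{lemma}[Markers]\label{lem:markers}
Let $S=-S$ be a finite set of integers containing $0$. Let $E\subset\Omega$ be compact, with $F^kx\ne x$ for $x\in E$ and $k\in S\setminus\{0\}$. There are open subsets $A_0,\ldots,A_n$ of $\Omega$ such that
\[
A_j\cap F^kA_j=\emptyset\quad(k\in S\setminus\{0\}),\qquad E\subset\bigcup_{j=0}^n\bigcup_{k\in S}F^kA_j .
\]
Each $A_j$ can be taken to be a finite union of disjoint open pieces of diameter below any prescribed bound.
\end{lemma}
\medskip

\emph{Proof of Lemma \ref{lem:markers}.}
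Suppose $\dim E\le m$ with $m\ge0$. We construct one set $A$ of the required form such that the compact set $E\setminus\bigcup_{k\in S}F^kA$ has dimension at most $m-1$. Since $\dim\Omega\le n$, applying this step $n+1$ times proves the lemma.

The set $\widetilde E:=\bigcup_{k\in\mathbb Z}F^kE$ has dimension at most $m$. Cover $E$ by finitely many small open sets $V_1,V_2,\ldots$ such that $V_l\cap F^kV_l=\emptyset$ for $k\in S\setminus\{0\}$ and $\dim(\partial V_l\cap\widetilde E)\le m-1$. Define successively
\[
D_l:=V_l\setminus\bigcup_{r<l}\bigcup_{k\in S}F^k\overline{D_r},\qquad A:=\bigcup_lD_l .
\]
The pieces $D_l$ are open and disjoint, and $A\cap F^kA=\emptyset$ for $k\in S\setminus\{0\}$. By induction, their boundaries lie in the invariant set $Z:=\bigcup_l\bigcup_{k\in\mathbb Z}F^k\partial V_l$. Every point of $E$ lies in some $F^k\overline{D_l}$ with $k\in S$, so the uncovered points belong to $E\cap Z$. This is a countable union of compact sets of dimension at most $m-1$. \qedp

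\section{Cubic and Quartic Classifiers}

The quadratic kernel is not sufficient beyond the linear case, even without chaos.
\medskip

\emph{Example 1.} Consider a sinusoid with unknown bias $b\in[-\frac18,\frac18]$, amplitude $r\in[0,\frac14]$ and frequency $\omega$:
\begin{equation}\label{eq:osc}
F^{\rm o}(b,r,\omega,\theta,\psi)=(b,r,\omega,\theta+\omega,\psi+1),\qquad h^{\rm o}=b+r\cos\theta ,
\end{equation}
where $\omega,\theta,\psi\in\R/2\pi\mathbb Z$. The entropy is zero, and the rotation of $\psi$ excludes periodic points. Let $F_1=F_2=F^{\rm o}$, and let $h_1,h_2$ be small perturbations of $h^{\rm o}$. We will see in Section V that classification is generically feasible, but that no quadratic classifier is correct for any window. \qedp

Raising the degree by one or two removes this difficulty in general.
\medskip

\begin{theorem}[Cubic and quartic classifiers]\label{thm:main}
Let Assumption 1 hold and let $F_1$ have zero entropy. Put $d_0=3$ if $F_2$ has zero entropy too, and $d_0=4$ otherwise. For every $h\in\mathcal H$ and $\varepsilon>0$ there is $h'\in\mathcal H$, within distance $\varepsilon$ of $h$, such that $d_*(h')\le\max\{d_0,\dper(h)\}$. Moreover,
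\begin{equation}\label{eq:main}
\dper(h)\le d_*(h)\le\max\{d_0,\dper(h)\}
\end{equation}
for all $h$ in an open and dense subset of $\mathcal H$.
\end{theorem}
\medskip

The perturbation is a weak spread-spectrum watermark, in the sense of \cite{Cox}, triggered by the state. After matched filtering it appears as a peak of height $\alpha$ about once in $M$ steps. The original output may contribute power $K^2/M$, which hides the peaks from a quadratic statistic. If the entropy is zero, however, this contribution is uniformly below $\delta$. Its third moment is then at most $\delta K^2/M$, against $\alpha^3/M$ for the peaks.

The main difficulty is that the watermark must fade out near orbits of short period. There we have to rely on the periodic classifier, whose margin is unknown and depends on $M$. For this reason we use statistics that vanish exactly on those orbits, and we bound all errors relative to the distance from periodicity.
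\medskip

\emph{Proof of Theorem \ref{thm:main}.}
For the first claim we may assume that $d:=\max\{d_0,\dper(h)\}$ is finite and, after scaling, that $|h_i|\le1$ and $\varepsilon\le1$. Write $i':=3-i$. The constants implied by $\lesssim$ and $O(\cdot)$ depend only on $n$.
\smallskip

\emph{Step 1: parameters.}
Fix nonzero filters $P_1,P_2$ whose responses are smooth, even, $[0,1]$-valued and have disjoint supports. Let $\kappa$ be valid for both in Lemma \ref{lem:band}, and put $\gamma:=\frac14\sqrt{\kappa/(n+1)}$. Fix filters $B_1,B_2$ with smooth, even, strictly positive responses such that
\begin{equation}\label{eq:PB}
P_iB_i=P_i,\qquad P_iB_{i'}=\gamma P_i .
\end{equation}
The inverses $B_i^{-1}$ are filters too. Let $C_0:=(n+1)\max_i|B_i|_1$, and set
\[
\alpha:=\frac{\varepsilon}{C_0K}\le1,\qquad \beta:=\frac{\delta K^2}{\alpha^4}.
\]
Since $K=13\sqrt{\log(1/\delta)}$, we have $\beta\to0$ as $\delta\to0$. Fix $\delta$ so that $\beta$ is as small as required below, in terms of $n$ only. Note that $\delta\le\beta\alpha$.

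Then fix $M$ and $J=2(n+1)$ codes for which Lemmas \ref{lem:codes} and \ref{lem:band} hold. Index the codes by pairs $(i,j)$, with $i=1,2$ and $0\le j\le n$, and put
\[
Q:=M!,\qquad \Delta:=I-U^Q,\qquad Z_{ij}:=R_{ij}B_i^{-1}.
\]
By Definition \ref{def:degree} and compactness, there is a polynomial $q$ of degree at most $d$ in $Q$ samples with $\ell_i\,q[h_i]\ge2$ at the fixed points of $F_i^Q$. All these objects are now frozen. One last parameter $\eta>0$ will be chosen in Step 6.
\smallskip

\emph{Step 2: the perturbation.}
The compact set
\[
E_i:=\{x\in\Omega_i:\ |\Delta h_i(x)|\ge\eta\ \text{ or }\ \ell_i\,q[h_i](x)\le1\}
\]
contains no fixed point of $F_i^Q$, hence none of $F_i^k$ with $0<|k|<M$. Apply Lemma \ref{lem:markers} to $E_i$ and $S:=\{k:|k|<M\}\cup\{\pm Q\}$, for which $|S|\le3M$. We obtain sets $A_{ij}$, with pieces so small that $\Delta Z_{ij}h_i$ varies by at most $\alpha/4$ on each.

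By compactness and Urysohn's lemma, there are continuous functions $a_{ij}:\Omega_i\to[0,1]$, vanishing outside $A_{ij}$, such that the sets $F_i^k\{|a_{ij}|=1\}$, with $k\in S$ and $0\le j\le n$, still cover $E_i$. If $F_i$ has zero entropy we keep these functions. Otherwise we change the sign of $a_{ij}$ on some of the pieces, so that
\begin{equation}\label{eq:sign}
a_{ij}\cdot\Delta Z_{ij}h_i\ge-\alpha/4 .
\end{equation}
This preserves continuity. Each $a_{ij}$ is sparse, and $a_{ij}\cdot U^Qa_{ij}=0$. Define
\[
G_i:=\sum_jW_{ij}a_{ij},\qquad g_i:=\alpha B_iG_i,\qquad h_i':=h_i+g_i .
\]
By (\ref{eq:W}), $|g_i|\le\varepsilon$ on $\Omega_i$. We extend $g_i$ continuously to $X_i$ with the same bound.

Suppose that $\mu_1,\mu_2$ are matched to order $d$ for the sensors $h'$. By Theorem \ref{thm:dual}, it suffices to reach a contradiction when $\eta$ is small. Functions on $\Omega_i$ are measured in $L^2(\mu_i)$. Put
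\[
e:=\|\Delta h_1\|+\|\Delta h_2\|,\qquad m_i^2:=M\sum_j\|a_{ij}\|^2,\qquad \rho_{ij}:=M\mu_i\{|a_{ij}|=1\}.
\]
The covering property and the bound $|\Delta h_i|\le2$ give
\begin{equation}\label{eq:cover}
\mu_i(E_i)\le3\sum_j\rho_{ij}\le3m_i^2,\qquad \|\Delta h_i\|^2\le\eta^2+12\sum_j\rho_{ij}.
\end{equation}

\emph{Step 3: second moments bound the watermark by $e$.}
Matching gives $\|P_i\Delta h_i'\|=\|P_i\Delta h'_{i'}\|$. By (\ref{eq:PB}) and Lemma \ref{lem:band}, the left side is at least $\alpha\sqrt\kappa\,m_i-\|\Delta h_i\|$. By (\ref{eq:W}), $\|G_{i'}\|\le\sqrt{n+1}\,m_{i'}$, so the right side is at most
\[
\|\Delta h_{i'}\|+2\alpha\gamma\sqrt{n+1}\,m_{i'}=\|\Delta h_{i'}\|+\tfrac12\alpha\sqrt\kappa\,m_{i'} .
\]
Adding the inequalities for $i=1,2$ yields $\alpha\sqrt\kappa\,(m_1+m_2)\le4e$. Hence
\begin{equation}\label{eq:energy}
\alpha m_i\lesssim e,\qquad \|g_i\|\lesssim e,\qquad \|\Delta h_i'\|\lesssim e .
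\end{equation}

\emph{Step 4: the filtered outputs.}
Fix $(i,j)$. Let $z:=Z_{ij}h_i'$ and $\tilde z:=Z_{ij}h'_{i'}$, so that the same filter is applied to the two systems. By (\ref{eq:W}), uniformly in the state,
\begin{equation}\label{eq:Zg}
Z_{ij}g_i=\alpha a_{ij}+O(\alpha\delta),\qquad Z_{ij}g_{i'}=O(\alpha\delta).
\end{equation}
By (\ref{eq:R}), for $l=1,2$ and for every function $u$,
\begin{equation}\label{eq:Zh}
Z_{ij}h_l=O(1),\qquad Z_{ij}h_l=O(\delta)\ \text{ if $F_l$ has zero entropy},\qquad M\|\Delta Z_{ij}u\|^2\lesssim K^2\|\Delta u\|^2 .
\end{equation}
In view of (\ref{eq:energy}), both $M\|\Delta z\|^2$ and $M\|\Delta\tilde z\|^2$ are $O(K^2e^2)$.

On the set $\{|a_{ij}|=1\}$ we have $U^Qa_{ij}=0$, and so $\Delta z=\alpha a_{ij}+\Delta Z_{ij}h_i+O(\alpha\delta)$. Use (\ref{eq:Zh}) if $F_i$ has zero entropy, and (\ref{eq:sign}) otherwise. For small $\beta$ we obtain
\begin{equation}\label{eq:peak}
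|\Delta z|\ge\alpha/2\quad\text{on }\{|a_{ij}|=1\}.
\end{equation}

\emph{Step 5: higher moments bound $e$ by $\eta$.}
Suppose first that both entropies vanish. Then $a_{ij}\ge0$, $z=\alpha a_{ij}+O(\delta)$ and $\tilde z=O(\delta)$. By (\ref{eq:peak}) and matching to order three,
\begin{align*}
\frac{\alpha^3}4\rho_{ij}\le M\int\alpha a_{ij}(\Delta z)^2d\mu_i
&=M\int z(\Delta z)^2d\mu_i+O(\delta K^2e^2)\\
&=M\int\tilde z(\Delta\tilde z)^2d\mu_{i'}+O(\delta K^2e^2)=O(\delta K^2e^2).
\end{align*}
Thus $\rho_{ij}\lesssim\beta e^2$, and (\ref{eq:cover}) gives $e^2\lesssim\eta^2+\beta e^2$.

Suppose now that only $F_1$ has zero entropy. By (\ref{eq:peak}) and matching to order four,
\begin{equation}\label{eq:four}
\frac{\alpha^4}{16}\rho_{ij}\le M\int(\Delta z)^4d\mu_i=M\int(\Delta\tilde z)^4d\mu_{i'} .
\end{equation}
For $i=2$ we have $\tilde z=O(\delta)$, so the right side is $O(\delta^2K^2e^2)$. Therefore $\rho_{2j}\lesssim\delta\beta e^2$ and, by (\ref{eq:cover}), $\|\Delta h_2\|^2\lesssim\eta^2+\delta\beta e^2$. For $i=1$, split $\tilde z=Z_{1j}h_2+Z_{1j}g_2$ and use $(u+v)^4\le8u^4+8v^4$. By (\ref{eq:energy})--(\ref{eq:Zh}), the right side of (\ref{eq:four}) is $O(K^2\|\Delta h_2\|^2+\delta^2K^2e^2)$. Hence
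\[
\rho_{1j}\lesssim K^2\alpha^{-4}\eta^2+(\beta^2+\delta\beta)e^2 .
\]

In both cases (\ref{eq:cover}) yields $e^2\lesssim K^2\alpha^{-4}\eta^2+\beta e^2$. Since $\beta$ is small, the last term can be absorbed, and
\begin{equation}\label{eq:e}
e\lesssim K\alpha^{-2}\eta .
\end{equation}

\emph{Step 6: the periodic classifier.}
By (\ref{eq:cover}), (\ref{eq:energy}) and (\ref{eq:e}), we have $\mu_i(E_i)\lesssim K^2\alpha^{-6}\eta^2$ and $\|g_i\|\lesssim K\alpha^{-2}\eta$. The polynomial $q$ is bounded and Lipschitz on $[-2,2]^Q$, and $\ell_i\,q[h_i]>1$ outside $E_i$. So, with a constant $C_q$ depending only on $q$,
\[
\ell_i\int q[h_i']\,d\mu_i\ge1-C_q\big(\mu_i(E_i)+\|g_i\|\big),\qquad i=1,2 .
\]
The right side is positive once $\eta$ is below a threshold that depends only on the objects frozen in Step 1. The two integrals of $q$ then have opposite signs, contrary to (\ref{eq:match}). This proves $d_*(h')\le d$.
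\smallskip

\emph{Step 7: genericity.}
Let $\mathcal U$ be the open set of pairs near which $d_*$ is constant, possibly equal to $\infty$. It is dense. Indeed, the sets $\{d_*\le d\}$ are open, so in any nonempty open set the minimum of $d_*$ is attained on an open subset. For $h\in\mathcal U$ and small $\varepsilon$, the pair $h'$ constructed above has $d_*(h')=d_*(h)$. This gives (\ref{eq:main}). \qedp

\begin{remark}[Finitely many periodic orbits]
Suppose that the two systems have $k\ge1$ periodic orbits in total. Form the matrix of the averages of $1,y,\ldots,y^{k-1}$ over these orbits. Its determinant is a polynomial in finitely many values of $h$. It is not the zero polynomial, since it is a Vandermonde determinant when $h$ is constant on each orbit. Hence, for an open and dense set of $h$, some polynomial in $y$ of degree less than $k$ has average $\ell_i$ on every periodic orbit of $F_i$. Its time averages show that $\dper\le k-1$. Under the hypotheses of Theorem \ref{thm:main}, $d_*\le\max\{d_0,k-1\}$ on an open and dense set. \qedp
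\end{remark}

\subsection{Third-order statistics determine the regime}

The height of the peaks can carry more than a label. For a single system, this lets one sensor serve for all tasks at once.
\medskip

\begin{theorem}[Completeness of third-order statistics]\label{thm:complete}
Let $F:X\to X$ be as in Assumption 1 and have zero entropy. Every sensor $h$ in a dense $G_\delta$ subset of $C(X)$ has the following property. For each $u\in C(X)$ that vanishes at the periodic points, and each $\tau>0$, there is a polynomial $p$ of degree at most three such that
\begin{equation}\label{eq:approx}
\sup_\mu\Big|\int p[h]\,d\mu-\int u\,d\mu\Big|<\tau ,
\end{equation}
where $\mu$ ranges over the invariant probability measures. In particular, if $F$ has no periodic points, the output moments up to order three determine $\mu$.
\end{theorem}
\medskip

\emph{Proof of Theorem \ref{thm:complete}.}
For fixed $u$ and $\tau$, the sensors that admit such a $p$ form an open set. By separability and Baire's theorem, it suffices to show that this set is dense. We may assume $|h|\le1$ and $|u|\le1$. Replacing $u$ by $\mathrm{sgn}(u)\max\{|u|-\tau/2,0\}$ and halving $\tau$, we may also assume that $E:=\Omega\cap\mathrm{supp}\,u$ contains no periodic point.

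Fix $\varepsilon\in(0,1]$. Take $n+1$ codes from Lemma \ref{lem:codes}, and sets $A_j$ from Lemma \ref{lem:markers} with $S=\{k:|k|<M\}$. Let $\varphi_{jk}:\Omega\to[0,1]$ be continuous functions, supported in $F^kA_j$, whose sum equals $1$ on $E$. Define
\[
a_j:=\Big(\frac1{2M}\sum_{|k|<M}U^k(u\varphi_{jk})\Big)^{1/3},\qquad \alpha:=\frac{\varepsilon}{(n+1)K},\qquad g:=\alpha\sum_jW_ja_j .
\]
Each $a_j$ is bounded by $1$ and vanishes outside $A_j$, so it is sparse. Hence $|g|\le\varepsilon$, and we extend $g$ to $X$ with the same bound. By invariance, $2M\sum_j\int a_j^3\,d\mu=\int u\,d\mu$.

Let $z_j:=R_j(h+g)$. By (\ref{eq:R}) and (\ref{eq:W}), $z_j=\alpha a_j+O(\delta)$, so that $|z_j^3-\alpha^3a_j^3|\lesssim\delta(z_j^2+a_j^2)$. Also, $M\|z_j\|^2\le4K^2$ and $M\|a_j\|^2\le1$. Therefore, uniformly in $\mu$,
\[
\Big|\int\frac{2M}{\alpha^3}\sum_jz_j^3\,d\mu-\int u\,d\mu\Big|\lesssim\frac{\delta K^2}{\alpha^3}\lesssim\frac{\delta K^5}{\varepsilon^3}.
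\]
The first integrand is a cubic polynomial in $M$ samples of the sensor $h+g$, and the bound tends to zero with $\delta$. \qedp

Suppose, for example, that $F$ has no periodic points and that $u\circ F=u$, as for an unknown parameter. Limits of empirical measures are invariant, so the average of $p[h]$ over a long enough window is within $\tau$ of $u(x)$ for every initial state $x$. For the sensors of Theorem \ref{thm:complete}, every continuous conserved quantity can thus be estimated to any accuracy by a cubic polynomial of the output.

\section{Sharpness and the Chaotic Case}

We say that $F$ has a \emph{horseshoe} of period $k$ if there is a compact set $\Lambda$ with the following properties: $F^k\Lambda\subset\Lambda$; the sets $\Lambda,F\Lambda,\ldots,F^{k-1}\Lambda$ are disjoint; and some continuous surjection $\pi:\Lambda\to\{0,1\}^{\mathbb Z_+}$ carries $F^k$ to the shift. The map $\pi$ need not be injective. In particular, the product of such a system with an irrational rotation has a horseshoe and no periodic points.
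\medskip

\begin{theorem}[Lower bounds on the degree]\label{thm:lower}
Let Assumption 1 hold and let $F^{\rm o}$ be as in (\ref{eq:osc}). Each of the following inequalities holds on a nonempty open subset of $\mathcal H$:
\begin{enumerate}
\item[(i)] $d_*\ge3$, if $F_1=F_2=F^{\rm o}$;
\item[(ii)] $d_*\ge4$, if $F_1=F^{\rm o}$ and $F_2$ is any map with a horseshoe;
\item[(iii)] $d_*>d$, for any prescribed $d$, if $F_1$ and $F_2$ are any maps with horseshoes.
\end{enumerate}
\end{theorem}
\medskip

In (i) and (ii) we have $\dper=0$. Together with Theorem \ref{thm:main}, this shows that $d_*$ equals $3$, respectively $4$, on nonempty open sets.

For a polynomial $f$ of degree at most $d$ and a stationary process $y$, write $\E f(y)$ for the expectation of $f(y(0),\ldots,y(N-1))$. Let $\|f\|_\st$ be the supremum of $|\E f(y)|$ over the stationary processes with $|y|\le1$. If $(y,v)$ is jointly stationary, $|y|\le\frac12$ and $|v|\le\varepsilon\le\frac12$, then
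\begin{equation}\label{eq:markov}
|\E f(y+v)-\E f(y)|\le2d^2\varepsilon\|f\|_\st .
\end{equation}
Indeed, the polynomial $s\mapsto\E f(y+sv/(2\varepsilon))$ is bounded by $\|f\|_\st$ on $[-1,1]$. By Markov's inequality for polynomials, its derivative is bounded there by $d^2\|f\|_\st$.

The next lemma shows that the outputs of a horseshoe control $\|f\|_\st$ with a constant independent of the window. Part (a) is a block version of the dimension-free discretization inequalities of \cite{BKSVZ}.
\medskip

\begin{lemma}[Outputs of a horseshoe]\label{lem:horseshoe}
Given $d,k\ge1$, there are a constant $\Gamma$ and a family $\mathcal P$ of stationary processes, bounded by $\frac18$ and closed under $y\mapsto-y$, such that:
\begin{enumerate}
\item[(a)] $\|f\|_\st\le\Gamma\sup_{y\in\mathcal P}|\E f(y)|$ for every polynomial $f$ of degree at most $d$, in any number of samples;
\item[(b)] every map as in Assumption 1 with a horseshoe of period dividing $k$ has a sensor, bounded by $\frac18$, for which each process in $\mathcal P$ is the output under some invariant measure.
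\end{enumerate}
\end{lemma}
\medskip

\emph{Proof of Lemma \ref{lem:horseshoe}.}
Choose a multiple $M$ of $2k$ with $2^{M/(2k)-2}\ge2\binom{M+d}d$. Choose a set $\mathcal C_0\subset[-\frac18,\frac18]^M$ of $\binom{M+d}d$ points on which interpolation by polynomials of degree at most $d$ is uniquely solvable. Let $\phi_c$, $c\in\mathcal C_0$, be its Lagrange polynomials, and put $\mathcal C:=\mathcal C_0\cup(-\mathcal C_0)$. The family $\mathcal P$ consists of the periodic concatenations of blocks from $\mathcal C$, each with a uniformly random time shift.

(a) Let $p$ be a polynomial of degree at most $d$ on $(\R^M)^r$, and let $v_1,\ldots,v_r\in[-1,1]^M$. Define
\[
\sigma_j(c,s):=\frac{1-s}{|\mathcal C_0|}+s\,\phi_c(v_j),\qquad
\Psi(s):=\sum_{c_1,\ldots,c_r\in\mathcal C_0}p(c_1,\ldots,c_r)\prod_{j=1}^r\sigma_j(c_j,s).
\]
We have $\sum_c\sigma_j(c,s)=1$, and each monomial of $p$ involves at most $d$ blocks. Hence $\Psi$ has degree at most $d$. Interpolating in each block gives $\Psi(1)=p(v_1,\ldots,v_r)$. The weights $\sigma_j$ are nonnegative for $s$ in an interval $[0,s_0]$, where $s_0>0$ depends only on $\mathcal C_0$. On this interval $|\Psi|\le\max_{\mathcal C^r}|p|$. Since all norms on the univariate polynomials of degree at most $d$ are equivalent,
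\[
\max_{[-1,1]^{Mr}}|p|\le\Gamma\max_{\mathcal C^r}|p|
\]
with $\Gamma$ independent of $r$.

Now let $p(V)$ be the average of $f$ over the $Mr$ shifts of the periodic extension of $V\in\R^{Mr}$. Its values on $\mathcal C^r$ have the form $\E f(y)$ with $y\in\mathcal P$. For any stationary $y$ with $|y|\le1$, the expectation of $p(y(0),\ldots,y(Mr-1))$ tends to $\E f(y)$ as $r\to\infty$. This proves (a).

(b) Let $k'$ be the period of the horseshoe. Assign to the blocks of $\mathcal C$ distinct binary words of length $M/k'$ and of the form $1110\,b_10\,b_20\cdots$. There are enough of them by the choice of $M$. Let $\Lambda'$ be the compact set of points $x\in\Lambda$ for which $\pi(x)$ is a concatenation of these words. In a concatenation, $111$ occurs exactly at the beginnings of words. This fact, the injectivity of $F$ and the disjointness of $\Lambda,\ldots,F^{k'-1}\Lambda$ imply that the sets $F^s\Lambda'$, $0\le s<M$, are disjoint.

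For $x\in\Lambda'$, let $h(F^sx)$ be entry $s$ of the block named by the first word of $\pi(x)$. This function is continuous, and it extends to the whole state space with $|h|\le\frac18$. Every periodic concatenation of blocks is the output from some $x\in\Lambda'$. Any weak limit of the empirical measures of the orbit of $x$ is an invariant measure as required. \qedp

\emph{Proof of Theorem \ref{thm:lower}.}
Take $d=2$ in (i) and $d=3$ in (ii), and assume $d\ge1$ in (iii). As nominal sensors use $h^{\rm o}$ for $F^{\rm o}$, and those of Lemma \ref{lem:horseshoe} for the horseshoes, with $k$ a common multiple of the periods. All are bounded by $\frac12$.

Suppose that a pair of sensors within $\varepsilon\le\frac12$ of the nominal pair admits a correct classifier $f$ of degree at most $d$. Integrating against an invariant measure shows that $\|f\|_\st>0$, and we normalize to $\|f\|_\st=1$. Put $\tau:=2d^2\varepsilon$. By (\ref{eq:markov}),
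\begin{equation}\label{eq:nominal}
\ell_i\,\E f(y)>-\tau
\end{equation}
whenever $y$ is the nominal output of $\Sigma_i$ under an invariant measure. We show in each case that this is impossible for small $\varepsilon$, independently of the window.

(iii) Both systems generate every $y\in\mathcal P$. Hence $|\E f(y)|<\tau$ on $\mathcal P$, and so $1\le\Gamma\tau$.

(i) Let $y$ be stationary with $|y|\le\frac18$. In (\ref{eq:osc}), set $b=\E y$ and $r=(2\,\mathrm{Var}\,y)^{1/2}\le\frac14$. Draw $\omega$ from the normalized spectral measure of $y-b$ (arbitrarily if $r=0$), and draw $\theta,\psi$ uniformly and independently. This defines an invariant measure whose output has the same first and second moments as $y$. By (\ref{eq:nominal}) for both values of $i$, $|\E f(y)|<\tau$. If now $|y|\le1$, the quadratic $s\mapsto\E f(sy)$ is bounded by $\tau$ on $[-\frac18,\frac18]$, hence by $127\tau$ at $s=1$. Thus $1\le127\tau$.

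(ii) Let $y\in\mathcal P$. By (\ref{eq:nominal}) for $i=2$, both $\E f(y)$ and $\E f(-y)$ are less than $\tau$. Repeat the construction in (i) with $b=0$, $r=(2\E y^2)^{1/2}$ and the spectral measure of $y$ itself. The resulting output $y^{\rm o}$ of $\Sigma_1$ has the same second moments as $y$, and its odd moments vanish. As $f$ has degree at most three,
\[
\tfrac12\big(\E f(y)+\E f(-y)\big)=\E f(y^{\rm o})>-\tau .
\]
It follows that $|\E f(y)|<3\tau$ on $\mathcal P$, and so $1\le3\Gamma\tau$. \qedp

These failures are due to the kernel. By \cite[Theorem 1.1]{Gutman}, for a continuous injective map without periodic points on a compact metric space of dimension at most $n$, the first $2n+1$ samples of a generic continuous sensor determine the state. Apply this to the disjoint union of the two systems. If neither has periodic points, then $d_*<\infty$ on an open and dense subset of $\mathcal H$. On surfaces we obtain an exact dichotomy.
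\medskip

\begin{corollary}[Dichotomy on surfaces]\label{cor:surf}
Let $F_i$ be the product of an irrational circle rotation and a $C^2$ diffeomorphism of a closed surface, $i=1,2$. The set $\{d_*\le d\}$ is dense in $\mathcal H$ for some finite $d$ if and only if at least one of the two diffeomorphisms has zero entropy. In that case one can take $d=4$.
\end{corollary}
\medskip

\emph{Proof of Corollary \ref{cor:surf}.}
The rotation removes the periodic points and does not change the entropy. By Katok's theorem \cite{Katok}, \cite[Supplement]{KH}, a $C^2$ diffeomorphism of a closed surface with positive entropy has a horseshoe. Apply Theorems \ref{thm:main} and \ref{thm:lower}(iii). \qedp

\begin{remark}[Positive entropy alone]
The horseshoes in Theorem \ref{thm:lower} cannot be replaced by positive entropy in general. There are systems of positive entropy with a unique invariant measure \cite{HK}. For two such systems, Theorem \ref{thm:dual} gives $d_*=1$ as soon as the mean outputs differ. \qedp
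\end{remark}

\section{Learning the Classifier from Data}

The proof of Theorem \ref{thm:main} uses the models, but a learner needs only the degree and a long enough window. Let $\Phi$ be the feature map of the kernel $(1+Y^\top Z)^d$. Given examples $Y_k\in\mathcal L_{i_k}$, $k=1,\ldots,L$, the hard-margin SVM solves
\begin{equation}\label{eq:svm}
\min_w\ \tfrac12\|w\|^2\qquad\text{subject to}\quad \ell_{i_k}w^\top\Phi(Y_k)\ge1,\quad k=1,\ldots,L,
\end{equation}
where norms are now Euclidean. An elementary covering argument gives correctness on all trajectories.
\medskip

\begin{theorem}[Correctness of the SVM]\label{thm:svm}
Let Assumption 1 hold, let $d_*(h)\le d$, and let $N$ be large enough for a correct classifier of degree at most $d$ to exist. Suppose that the examples are i.i.d., that each class has positive probability, and that within class $i$ the initial state has a distribution with support $X_i$. Then (\ref{eq:svm}) has a unique solution $w_D$. With probability at least $1-Ce^{-cL}$, the classifier $w_D^\top\Phi$ is correct in the sense of Definition \ref{def:degree}. The constants $c,C>0$ do not depend on $L$.
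\end{theorem}
\medskip

\emph{Proof of Theorem \ref{thm:svm}.}
By compactness there is $w_*$ with $\ell_iw_*^\top\Phi\ge1$ on $\mathcal L_i$. So the strictly convex program (\ref{eq:svm}) is feasible, and $\|w_D\|\le\|w_*\|$. Cover each $X_i$ by finitely many nonempty open sets whose images under $\Phi\circ\mathcal O_i$ have diameter less than $1/\|w_*\|$. Each set has positive probability. Hence, with probability at least $1-Ce^{-cL}$, each contains the initial state of an example of class $i$. In that event, every $Y\in\mathcal L_i$ has an example $Y_k$ of the same class for which
\[
\ell_iw_D^\top\Phi(Y)\ge1-\|w_D\|\,\|\Phi(Y)-\Phi(Y_k)\|>0 ,
\]
as claimed. \qedp

\section{Discussion}

\subsection{Noisy observations}

Additive white Gaussian noise $V$ of any variance $\sigma^2$ does not raise the required degree. Let $f$ be a polynomial with $\ell_if\ge1$ on $\mathcal L_i$. The polynomial $\tilde f:=\exp(-\frac{\sigma^2}2\nabla^2)f$ has the same degree and satisfies $\E\tilde f(Y+V)=f(Y)$. Average $\tilde f$ over $r$ disjoint windows. The terms are independent with uniformly bounded variances. By Chebyshev's inequality, the average has the wrong sign with probability at most a constant times $1/r$, uniformly in the initial state.

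\subsection{Smooth sensors}

The open and dense set of Theorem \ref{thm:main} contains a dense set of polynomial sensors. The perturbations needed to reach it may, however, have large derivatives. The next example shows that this cannot be avoided.
\medskip

\emph{Example 2.} Fix $d\ge1$. Let both systems consist of $d$ oscillators $\theta_j\mapsto\theta_j+\omega_j$, with arbitrary constant frequencies and constant amplitudes $|r_j|\le1/(2d)$, together with the rotation $\psi\mapsto\psi+1$. The entropy is zero and there are no periodic points. We claim that $d_*>d$ whenever both sensors are close enough to $\sum_jr_j\cos\theta_j$ in $C^{d+2}$.

Let $\mathcal B\subset\R^N$ be the convex hull of the sampled sinusoids of unit amplitude, and let $\mathcal L\subset\frac12\mathcal B$ be the set of nominal trajectories. Let $f$ have degree at most $d$, and put $m:=\max_{\mathcal L}|f|$. Below, $C_d$ denotes constants that depend only on $d$. Since $s\mathcal L\subset\mathcal L$ for $|s|\le1$, the homogeneous parts of $f$ are bounded by $C_dm$ on $\mathcal L$. By polarization, the associated multilinear forms are bounded by $C_dm$ on tuples of unit sinusoids. Hence $|f|\le C_dm$ on $\mathcal B$.

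A perturbation of $C^{d+2}$ norm $\varepsilon$ has Fourier coefficients in $(\theta_1,\ldots,\theta_d,\psi)$ with absolute sum at most $C_d\varepsilon$. It therefore changes each trajectory by an element of $C_d\varepsilon\mathcal B$. As in (\ref{eq:markov}), the value of $f$ changes by at most $C_d\varepsilon m$. Start both systems from a state at which $m$ is attained. For small $\varepsilon$ the two values of $f$ cannot have opposite signs, so $f$ is not correct. \qedp

In this example the state dimension grows with $d$. We do not know whether, for smooth zero-entropy systems without periodic points and generic smooth sensors, the degree is bounded in terms of the dimension.

\subsection{Window length and other open points}

The code length in Lemma \ref{lem:codes} depends on the growth of the number of distinguishable orbit segments, for which zero entropy provides no rate. Theorem \ref{thm:dual} then yields a window through compactness. Explicit bounds on the window and on the margin would need quantitative assumptions on the dynamics. Systems with inputs and non-injective maps are not covered. In particular, the choice of signs in (\ref{eq:sign}) relies on the fact that the state determines its own past.

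\section{Concluding Remarks}

For injective dynamics on compact sets and generic continuous sensors, the choice of a polynomial kernel requires little knowledge of the systems. Apart from what the periodic orbits impose, degree three is enough for two zero-entropy systems, and degree four is enough for a zero-entropy system against an arbitrary one. Both values are optimal, and no fixed degree is enough for two systems with horseshoes. Making the first two statements quantitative for specific classes of plants is a natural next step.

\end{document}
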